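# Minimax Operator-Norm Estimation of Sparse Spectral Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax operator-norm rate for estimating the spectral precision matrix of a $p$-dimensional Gaussian time series at a frequency where that matrix has maximum degree $d$. For $n$ observations and autocovariances summable to order $\beta>0$, the rate is
$$\min\Big\{1,\ \frac pn,\ \frac{d^{2+1/(2\beta)}\log p}{n}\Big\}^{\beta/(2\beta+1)},$$
with no restriction linking $n$, $p$ and $d$. For $\beta=1$, this replaces the bound $d(\log p/n)^{1/3}$ of Deb, Kuceyeski and Basu by $d^{5/6}(\log p/n)^{1/3}$, removes their incoherence condition, and lowers the sample size from $d^3\log p$ to $d^{5/2}\log p$. The rate is attained by convex programming without knowledge of $d$. The matching lower bound uses random expander graphs and holds even under incoherence. We also show that their operator-norm bound is unimprovable for estimators that avoid false edges.

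## 1 Introduction

The zeros of an inverse spectral density matrix describe conditional dependence among the components of a time series, one frequency at a time (Dahlhaus, 2000). We study how accurately this matrix can be estimated in high dimension.

Let $X_1,\dots,X_n\in\mathbb R^p$ be observations of a centered stationary process with $\Gamma(t)=\mathbb E[X_tX_0^\top]$. Fix $\omega_0\in[-\pi,\pi]$ and write
$$f(\omega)=\frac1{2\pi}\sum_{t\in\mathbb Z}\Gamma(t)e^{-\mathrm it\omega},\qquad f^*=f(\omega_0),\qquad \Theta^*=(f^*)^{-1}.$$
Suppose $\Theta^*$ has at most $d$ nonzero entries per column and $s$ nonzero off-diagonal entries in all.

### 1.1 Related works and knowledge gaps

Our starting point is Theorem 4.1 of Deb, Kuceyeski and Basu (2024), henceforth DKB. It analyzes the complex graphical lasso (CGLASSO) for Gaussian series with $\sum_t|t|\,\|\Gamma(t)\|<\infty$, under the incoherence condition of Ravikumar et al. (2011). For bandwidth $m$, put $\Delta=\sqrt{\log p/m}+m/n$. Up to model constants, the theorem requires $d\Delta\lesssim1$ and bounds the entrywise, Frobenius and operator-norm errors by
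$$\Delta,\qquad \sqrt{s+p}\,\Delta,\qquad \min\{d,\sqrt{s+p}\}\,\Delta .$$
It also excludes false edges. The best bandwidth gives $\Delta\asymp(\log p/n)^{1/3}$, so the theorem needs $n\gtrsim d^3\log p$.

Deb, Kim and Basu (2026) develop inference under the same incoherence and $d\Delta\lesssim1$ conditions. Wang, Shen and Zhou (2026) obtain frequency-uniform graphical lasso bounds for non-Gaussian processes, also under incoherence. Their coordinatewise dependence assumptions are not comparable with ours. Other approaches include constrained $\ell_1$ minimization (Fiecas et al., 2019) and debiased nodewise regression (Krampe and Paparoditis, 2022). We know of no operator-norm lower bound for the DKB model that captures the interaction of sparsity and smoothing.

For $m$ independent observations, the operator-norm rate is $d\sqrt{\log p/m}$ in the usual sparse regimes (Ren et al., 2015; Cai, Liu and Zhou, 2016). Balancing this against the bias $m/n$ suggests the rate $(d^2\log p/n)^{1/3}$. We show that this guess is too small and that the DKB bound is too large.

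### 1.2 Our contributions

The table compares the results for $\beta=1$, with $\bar d=1+s/p$.

| | DKB, best bandwidth | This paper |
|---|---|---|
| Incoherence | required | not required |
| Operator norm | $\min\{d,\sqrt{s+p}\}(\log p/n)^{1/3}$ | $\big(\min\{d^{5/2}\log p,\ p\}/n\big)^{1/3}$, minimax |
| Frobenius norm | $\sqrt p\,\bar d^{1/2}(\log p/n)^{1/3}$ | $\sqrt p\,\bar d^{1/3}(\log p/n)^{1/3}$ |
| Entrywise error, edge detection | $(\log p/n)^{1/3}$ | $(\log p/n)^{1/3}$ |
| Sample size | $d^3\log p$ | $d^{5/2}\log p$; no condition for the operator norm |

The main result is the operator-norm rate (Theorem 3.1). Our rows use different estimators, and Theorem 3.3 shows that some such separation is necessary.

The upper bound builds on known devices: constrained $\ell_1$ minimization (Cai, Liu and Luo, 2011), symmetrization by projection (Yuan, 2010), and the method of Lepski (1990). Its closest antecedent is DKB's Theorem 4.2, which separates approximation error from noise in nodewise regression.

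Mixtures over sparse graphs were used for operator-norm lower bounds by Cai and Zhou (2012) and Cai, Liu and Zhou (2016). The new ingredient here is to split an expander into spectral components and let each vanish over a frequency band of a different width.

### 1.3 Organization of the paper

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendices A–C.

### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1\to1}$ for the operator, Frobenius, entrywise maximum and maximum column sum norms. The conjugate transpose is $H^\dagger$, the all-ones matrix is $J$, and $E(\Theta)$ is the off-diagonal support of $\Theta$. Column $a$ of $\Theta^*$ is $\theta_a^*$ and has $d_a$ nonzero entries. Throughout,
$$\gamma=\frac{\beta}{2\beta+1},\qquad \kappa=2+\frac1{2\beta},\qquad \psi(k)=\min\Big\{1,\frac pn,\frac{k^\kappa\log p}{n}\Big\}^\gamma,\qquad \delta_n=\Big(\frac{\log p}n\Big)^\gamma .$$
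Note that $\kappa\gamma=\gamma+\frac12<1$ and $1/\gamma=2+1/\beta$. Positive constants $c,C,C_i,p_0$ depend only on the parameters $\beta,L,M$ of Assumption 3.1 and on a fixed confidence exponent $\nu>0$. We always take $p\ge p_0$ and $2\le d\le p$.

## 2 Background and methods

### 2.1 Lag-window estimator

For an integer $1\le D\le n/2$, define
$$\hat f_D=\frac1{2\pi}\sum_{|t-t'|\le D}\frac{e^{-\mathrm i(t-t')\omega_0}}{n-|t-t'|}X_tX_{t'}^\top,\qquad \sigma_D=\sqrt{\frac{D\log p}n},$$
where $t,t'\in[n]$. The matrix $\hat f_D$ is Hermitian. Write $N_D=\hat f_D-\mathbb E\hat f_D$ and $B_D=\mathbb E\hat f_D-f^*$.

Our truncation lags have the form $D(x)=\lfloor(n/x)^{1/(2\beta+1)}\rfloor$. If $x\ge1$ and $n\ge C_1x$ with $C_1$ large, then $1\le D(x)\le n/2$ and
$$\sqrt{xD(x)/n}\le(x/n)^\gamma,\qquad D(x)^{-\beta}\le2^\beta(x/n)^\gamma. \tag{2.1}$$

### 2.2 Column estimator

The noise $N_D\theta_a^*$ is small in $\ell_\infty$, whereas the bias $B_D\theta_a^*$ is small in $\ell_2$. We give each its own constraint. With $C_0$ from Lemma C.1, let
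$$\tilde\theta_a\in\arg\min\Big\{\|\theta\|_1:\ \hat f_D\theta-e_a=y+z,\ \ \|y\|_\infty\le C_0\sigma_D,\ \ \|z\|_2\le MLD^{-\beta}\Big\}. \tag{2.2}$$
This is a second-order cone program. Put $\tilde\theta_a=0$ if it is infeasible. Let $\tilde\Theta_D$ have columns $\tilde\theta_a$, and let $\bar\Theta_D$ be a Hermitian matrix nearest to $\tilde\Theta_D$ in $\|\cdot\|_{1\to1}$.

### 2.3 Adaptation to the degree

For $k\in\mathcal K=\{2,4,\dots,2^{\lceil\log_2p\rceil}\}$, define
$$\hat\Theta^{(k)}=\begin{cases}I,& n<C_1\min\{p,k^\kappa\log p\},\\ \hat f_{D(p)}^{-1},& n\ge C_1p\ \text{ and }\ p\le k^\kappa\log p,\\ \bar\Theta_{D(k\log p)},&\text{otherwise},\end{cases}$$
using $I$ if the inverse does not exist. Let $\hat k$ be the smallest $k\in\mathcal K$ such that
$$\|\hat\Theta^{(k)}-\hat\Theta^{(k')}\|\le2C_2\psi(k')\quad\text{for all }k'\in\mathcal K\text{ with }k'\ge k,$$
where $C_2$ is the constant in (B.1). Our estimator is $\hat\Theta=\hat\Theta^{(\hat k)}$.

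### 2.4 One-step estimator

For entrywise estimation we use the correction of Janková and van de Geer (2015), with two truncation lags:
$$\check\Theta=\tilde\Theta+\tilde\Theta^\dagger-\tilde\Theta^\dagger\hat f_{D(\log p)}\tilde\Theta,\qquad \tilde\Theta=\tilde\Theta_{D(d\log p)} .$$

## 3 Theoretical properties

Fix $\beta>0$, $L>0$ and $M>1$.

**Assumption 3.1 (Stability and summability).** The process is centered, stationary and Gaussian, with
$$M^{-1}I\preceq f(\omega)\preceq MI\ \text{ for all }\omega,\qquad \frac1{2\pi}\sum_{t\in\mathbb Z}|t|^\beta\|\Gamma(t)\|\le L .$$

Let $\mathcal F(d)$ consist of the processes satisfying Assumption 3.1 with $\max_ad_a\le d$. For $\beta=1$, this is the DKB model without incoherence. As there, sparsity is imposed only at $\omega_0$.

Let $\mathcal F^\circ(d)$ be the subclass on which $\|\Theta^*-I\|_{1\to1}\le1/16$. On this subclass $\|f^*-I\|_{1\to1}\le1/15$, so $\Upsilon=f^*\otimes f^*$ is within $1/7$ of the identity in the maximum row sum norm. If $S$ is the support of $\Theta^*$, a Neumann series gives
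$$\max_{e\notin S}\|\Upsilon_{e,S}\Upsilon_{S,S}^{-1}\|_1\le1/6 .$$
The row sums of $f^*$, $\Upsilon_{S,S}$ and $\Upsilon_{S,S}^{-1}$ are at most $7/6$ in absolute value. Thus $\mathcal F^\circ(d)$ satisfies DKB's incoherence condition with bounded model constants.

### 3.1 Error bounds for the columns

**Proposition 3.1.** Let the process lie in $\mathcal F(d)$, let $1\le D\le n/2$, and suppose
$$9C_0\sqrt d\,\sigma_D+LD^{-\beta}\le\frac1{2M}. \tag{3.1}$$
With probability at least $1-2p^{-\nu-2}$, every $\Delta_a=\tilde\theta_a-\theta_a^*$ satisfies
$$\|\Delta_a\|_2\le C\big(\sqrt{d_a}\,\sigma_D+D^{-\beta}\big),\qquad \|\Delta_a\|_1\le2\sqrt{d_a}\,\|\Delta_a\|_2 .$$

The proof is in Appendix A.

### 3.2 Minimax rate in operator norm

**Theorem 3.1.** For all $n\ge1$, $p\ge p_0$, $2\le d\le p$ and $\omega_0\in[-\pi,\pi]$, the following hold.

(a) The estimator $\hat\Theta$ of Section 2.3, which does not use $d$, satisfies
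$$\sup_{\mathcal F(d)}\mathbb P\big(\|\hat\Theta-\Theta^*\|>C\psi(d)\big)\le p^{-\nu}.$$

(b) Every estimator $\Theta'$ satisfies
$$\sup_{\mathcal F^\circ(d)}\mathbb P\big(\|\Theta'-\Theta^*\|\ge c\,\psi(d)\big)\ge\frac12 .$$

**Remark 3.1.** As $p\to\infty$, uniformly consistent estimation is possible if and only if $n/\min\{p,d^\kappa\log p\}\to\infty$. Incoherence changes neither this threshold nor the rate. For $\beta=1$, sparsity improves the rate only when $d\ll(p/\log p)^{2/5}$. In the sparse regime, $\psi(d)$ exceeds the heuristic rate $(d^2\log p/n)^\gamma$ by the factor $d^{1/(4\beta+2)}$.

**Proof sketch.** Part (a) follows from Proposition 3.1, in which the bias contributes $\sqrt d\,D^{-\beta}$ to the $\ell_1$ error. Part (b) shows that this factor $\sqrt d$ is unavoidable.

Take $\Theta^*=I-G$, where $G$ is a weighted expander of degree about $d$ and norm $\lambda$. Apart from a rank-two component, $G$ has norm only $O(\lambda/\sqrt d)$. Smoothness therefore allows the individual edges to disappear within a narrow band around $\omega_0$, too narrow for them to be located. The rank-two component persists over a wider band, but is spread over too many coordinates to be recovered. Full proofs are in Appendices B.1 and B.2.

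### 3.3 Entrywise error, edge recovery and Frobenius norm

**Theorem 3.2.** Let the process lie in $\mathcal F(d)$ and let $n\ge C_1d^\kappa\log p$. With probability at least $1-p^{-\nu}$:

(a) $\|\check\Theta-\Theta^*\|_{\max}\le C_3\delta_n$;

(b) the set $\{(a,b):a\ne b,\ |\check\Theta_{ab}|>C_3\delta_n\}$ is contained in $E(\Theta^*)$ and contains every edge with $|\Theta^*_{ab}|>2C_3\delta_n$;

(c) $\|\tilde\Theta_{D(\bar d\log p)}-\Theta^*\|_F\le C\sqrt p\,(\bar d\log p/n)^\gamma$.

These estimators use $d$ and $s$ for tuning. The proof is in Appendix B.3.

### 3.4 The cost of avoiding false edges

**Theorem 3.3.** Suppose an estimator $\Theta'$ satisfies $\mathbb P(E(\Theta')\not\subseteq E(\Theta^*))\le p^{-6}$ throughout $\mathcal F^\circ(d)$. Then
$$\sup_{\mathcal F^\circ(d)}\mathbb P\big(\|\Theta'-\Theta^*\|\ge c\min\{1,d\delta_n\}\big)\ge\frac12 .$$

**Remark 3.2.** For $\beta=1$ and $n\gtrsim d^3\log p$, this applies to CGLASSO tuned as in DKB's theorem with a large enough confidence constant. Their bound $d(\log p/n)^{1/3}$ is therefore sharp for that estimator, and exceeds the minimax rate by a factor of order at least $d^{1/6}$. The proof is in Appendix B.4.

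## 4 Discussion

Smoothing bias and sparsity interact in a way that an effective sample size does not capture. Optimal operator-norm estimation also requires accepting some false edges.

We claim minimax optimality only in operator norm. Our procedures use $\beta$, $L$ and $M$, and we have not addressed adaptation to them. The processes in the proof of Theorem 3.1(b) need not have sparse precision matrices away from $\omega_0$. The minimax rate under sparsity at every frequency is a separate question.

## References

- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.
- Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.
- Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40.
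- Cook, N., Goldstein, L. and Johnson, T. (2018). Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.* 46. arXiv:1510.06013.
- Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* 51.
- Deb, N., Kim, Y. and Basu, S. (2026). Inference for high-dimensional sparse spectral precision matrices. arXiv:2606.07986.
- Deb, N., Kuceyeski, A. and Basu, S. (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.
- Dumitriu, I., Johnson, T., Pal, S. and Paquette, E. (2013). Functional limit theorems for random regular graphs. *Probab. Theory Related Fields* 156.
- Fiecas, M., Leng, C., Liu, W. and Yu, Y. (2019). Spectral analysis of high-dimensional time series. *Electron. J. Stat.* 13.
- Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9.
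- Krampe, J. and Paparoditis, E. (2022). Frequency domain statistical inference for high-dimensional time series. arXiv:2206.02250.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
- Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Wang, L., Shen, L. and Zhou, Z. (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.
- Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* 11.

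## Appendix A. Proof of Proposition 3.1

Work on events (i) and (ii) of Lemma C.1. Since
$$\hat f_D\theta_a^*-e_a=N_D\theta_a^*+B_D\theta_a^*,\qquad \|\theta_a^*\|_2\le M,$$
the vector $\theta_a^*$ is feasible in (2.2). Hence $\|\tilde\theta_a\|_1\le\|\theta_a^*\|_1$. The $\ell_1$ mass of $\Delta_a$ off the support of $\theta_a^*$ is therefore at most its mass on that support, which gives $\|\Delta_a\|_1\le2\sqrt{d_a}\|\Delta_a\|_2$.

Subtracting the constraints for the two feasible vectors gives
$$\Delta_a^\dagger\hat f_D\Delta_a\le2C_0\sigma_D\|\Delta_a\|_1+2MLD^{-\beta}\|\Delta_a\|_2\le\big(4C_0\sqrt{d_a}\,\sigma_D+2MLD^{-\beta}\big)\|\Delta_a\|_2 .$$
By Lemma C.1(ii) and (3.1),
$$\Delta_a^\dagger\hat f_D\Delta_a\ge\big(M^{-1}-LD^{-\beta}-9C_0\sqrt d\,\sigma_D\big)\|\Delta_a\|_2^2\ge\frac{\|\Delta_a\|_2^2}{2M}.$$
Combining the two displays proves the claim. ∎

## Appendix B. Proofs of the theorems

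### B.1 Proof of Theorem 3.1(a): Upper bound

We first show that each $k\in\mathcal K$ with $k\ge d$ satisfies, with probability at least $1-2p^{-\nu-2}$,
$$\|\hat\Theta^{(k)}-\Theta^*\|\le C_2\psi(k). \tag{B.1}$$
Consider the three cases defining $\hat\Theta^{(k)}$.

In the first, $\psi(k)\ge C_1^{-\gamma}$ and $\|I-\Theta^*\|\le M$.

In the second, Lemma C.1(iii) and (2.1) give $\|\hat f_{D(p)}-f^*\|\le C(p/n)^\gamma$. This is at most $1/(2M)$ for large $C_1$, so inversion multiplies the error by at most $2M^2$.

In the third, put $D=D(k\log p)$. By (2.1), $\sqrt k\sigma_D+D^{-\beta}\le C(k\log p/n)^\gamma$, so (3.1) holds for large $C_1$. Proposition 3.1 gives
$$\|\tilde\Theta_D-\Theta^*\|_{1\to1}\le C\sqrt k\,(k\log p/n)^\gamma=C\psi(k).$$
Since $\Theta^*$ is Hermitian, the projection at most doubles this error. For Hermitian matrices $\|\cdot\|\le\|\cdot\|_{1\to1}$, and (B.1) follows.

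With probability at least $1-p^{-\nu}$, (B.1) holds for all these $k$ simultaneously. Let $k^*\le2d$ be the smallest of them. Since $\psi$ is nondecreasing, $\hat k\le k^*$. Therefore
$$\|\hat\Theta-\Theta^*\|\le3C_2\psi(k^*)\le6C_2\psi(d).\qquad∎$$

### B.2 Proof of Theorem 3.1(b): Lower bound

Let $C_*$ be the constant in Lemma C.3. Fix $\eta\in(0,1]$ with $4\eta(2+C_*+2C_*^2)\le L$, and use the kernels of Lemma C.2 with this $\eta$. We will choose $\epsilon\le\min\{\eta,1/16\}$ small and then $p_0$ large. Constants $C$ do not depend on $\epsilon$. Put $\xi=\epsilon^{1/\gamma}$.

**Step 1: Parameters.** Let $k$ be the largest integer with $1\le k\le d-1$ and $k^\kappa\log p\le p$. Then $k^\kappa\log p\ge2^{-\kappa}\min\{p,d^\kappa\log p\}$. Set
$$\lambda=\epsilon\min\{1,k^\kappa\log p/n\}^\gamma,\qquad \rho=\lambda/k .$$
Thus
$$\lambda\ge\epsilon\psi(d)/2,\qquad \lambda\le\epsilon,\qquad n\lambda^{1/\gamma}\le\xi k^\kappa\log p. \tag{B.2}$$

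Choose integers $q,r$ as follows.

- If $k^\kappa>\sqrt p$, take $q=\lfloor p/3\rfloor$ and $r=2$.
- Otherwise take $q=\lceil\sqrt p\rceil$ and $r=\lfloor p/q\rfloor-1$, so that $\log r\ge\frac13\log p$ for large $p$.

In both cases, for $p\ge p_0$, we have $r\ge2$, $q(r+1)\le p$, $q\ge\sqrt p$, and
$$k^\kappa\le4q,\qquad k^\kappa\log p\le Cq\log r,\qquad k^{-1/(2\beta)}\log p\le C\log r. \tag{B.3}$$
In the first case the last inequality holds because $k$ exceeds a fixed positive power of $p$. Since $\kappa>2$, we also have $k^2\le q$ for large $p$.

**Step 2: Precision matrices.** Label $qr$ coordinates by $(i,l)\in[q]\times[r]$ and call them left coordinates. Label $q$ others by $j\in[q]$ and call them right coordinates.

For $u\in[r]^q$ and $H\in\mathbb R^{q\times q}$, let $\mathcal G_u(H)$ be the symmetric $p\times p$ matrix with entry $H_{ij}$ between $(i,u_i)$ and $j$, and zeros elsewhere. It has norm $\|H\|$ and rank $2\operatorname{rank}H$. The product $\mathcal G_u(H)\mathcal G_u(H')$ is block diagonal, with blocks $HH'^\top$, $H^\top H'$ and $0$.

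Let $A$ be a sum of $k$ independent uniform $q\times q$ permutation matrices, and let $\bar A=(k/q)J$. Let $\Pi$ be the law of $A$ conditioned on
$$\|A-\bar A\|\le C_*\sqrt k,\qquad \|A\|_{\max}\le4 .$$
By Lemma C.3, this event has probability at least $1/2$. For $A$ in the support of $\Pi$, define
$$G=\rho\,\mathcal G_u(A),\qquad \bar G=\rho\,\mathcal G_u(\bar A),\qquad \tilde G=G-\bar G,\qquad \Theta_{u,A}=I-G .$$
Each column of $\Theta_{u,A}$ has at most $k+1\le d$ nonzero entries, and $\|G\|_{1\to1}=\lambda\le1/16$.

All row and column sums of $A$ equal $k$, so $\bar G\tilde G=\tilde G\bar G=0$. Consequently $\|\tilde G\|\le\|G\|\le\lambda$, and the Neumann series gives $\Theta_{u,A}^{-1}=I+R_1+R_2+R_3$, where
$$R_1=\bar G(I-\bar G)^{-1},\qquad R_2=\tilde G,\qquad R_3=\tilde G^2(I-\tilde G)^{-1}.$$
Put $x_1=\lambda$, $x_2=\lambda/\sqrt k$ and $x_3=\lambda^2/k$. Then
$$\|R_1\|\le2x_1,\qquad \|R_2\|\le C_*x_2,\qquad \|R_3\|\le2C_*^2x_3 .$$
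The matrices $R_1$ and $\bar G$ have rank two, and $R_3$ has rank at most $2q$.

**Step 3: Processes.** Define
$$f_{u,A}(\omega)=I+\sum_{l=1}^3K_{x_l}(\omega)R_l .$$
This function is real, symmetric and even, and lies within $C\epsilon$ of $I$ in operator norm. For small $\epsilon$ it is the spectral density of a real stationary Gaussian process, with eigenvalues in $[M^{-1},M]$.

Lemma C.2 gives $f_{u,A}(\omega_0)=\Theta_{u,A}^{-1}$ and
$$\frac1{2\pi}\sum_t|t|^\beta\|\Gamma(t)\|\le\sum_{l=1}^3\frac{4\eta}{x_l}\|R_l\|\le L .$$
So the process belongs to $\mathcal F^\circ(d)$.

Write $T_l=T_{x_l}$. The stacked observations, divided by $\sqrt{2\pi}$, have law
$$P_{u,A}=\mathcal N\Big(0,\ I+\sum_{l=1}^3T_l\otimes R_l\Big).$$
Introduce the auxiliary laws
$$Q_{u,A}=\mathcal N(0,\ I+T_2\otimes G),\qquad P_0=\mathcal N(0,I).$$
For small $\epsilon$, all these covariances have spectrum in $[1/2,3/2]$. Let $P_u$ and $Q_u$ be the corresponding mixtures over $A\sim\Pi$.

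**Step 4: Comparing $P_u$ with $Q_u$.** The covariances of $P_{u,A}$ and $Q_{u,A}$ differ by
$$T_1\otimes R_1-T_2\otimes\bar G+T_3\otimes R_3 .$$
Use joint convexity of KL, Lemma C.4(i), the rank bounds, and $\|T_x\|_F^2\le Cnx^{1/\beta}$. Since $x_2\le x_1$, they give
$$\mathrm{KL}(P_u\|Q_u)\le C\big(n\lambda^{1/\gamma}+q\,nx_3^{1/\gamma}\big).$$
By (B.2),
$$nx_3^{1/\gamma}=\lambda^{1/\gamma}\cdot n\lambda^{1/\gamma}k^{-1/\gamma}\le\xi k^{-1/(2\beta)}\log p .$$
Hence (B.2) and (B.3) yield
$$\mathrm{KL}(P_u\|Q_u)\le C\xi\,q\log r. \tag{B.4}$$

**Step 5: Comparing $Q_u$ with $P_0$.** Set $m=\|T_2\|_F^2$ and $\tau=16\rho^2$. Then $\tau k^2\le1/16$, and
$$m\tau\le Cn\lambda^{1/\gamma}k^{-\kappa}\le C\xi\log p. \tag{B.5}$$
Let $G,G'$ correspond to $A,A'$, with the same $u$. We have
$$\operatorname{tr}(GG')^j=2\rho^{2j}\operatorname{tr}(AA'^\top)^j\ge0,\qquad \operatorname{tr}T_2^{2j}\le16^jm .$$
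Lemma C.4(ii) and the power series for $\log\det$ therefore give
$$\log\int\frac{dQ_{u,A}}{dP_0}\frac{dQ_{u,A'}}{dP_0}\,dP_0=\sum_{j\ge1}\frac{\operatorname{tr}T_2^{2j}\ \operatorname{tr}(GG')^j}{2j}\le-m\log\det(I-\tau AA'^\top).$$
Exponentiate and average over independent $A,A'\sim\Pi$. Removing the conditioning on $A'$ costs a factor of at most $2$, so Lemma B.1 below gives
$$\log\big(1+\chi^2(Q_u\|P_0)\big)\le\log2+k^2(1+\log q)e^{16m\tau}.$$
By (B.3), (B.5) and $p\le q^2$, the right side is at most $Cq^{2/\kappa+C\xi}\log q$. For small $\epsilon$, this is $o(q)$.

Combining this with (B.4) and Lemma C.4(iii), we can choose $\epsilon$ and then $p_0$ so that
$$\max_u\mathrm{KL}(P_u\|P_0)\le\frac{q\log r}{48}. \tag{B.6}$$

**Step 6: Fano's inequality.** Let $\mathcal U\subseteq[r]^q$ be a maximal set with pairwise Hamming distances exceeding $q/4$. By Chernoff's bound, a Hamming ball of radius $q/4$ has uniform measure at most $\exp\{-q\,\mathrm{kl}(3/4,1/r)\}$, where $\mathrm{kl}$ is the Bernoulli divergence.

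For $r\ge4$, this divergence is at least $\frac34\log r-\log2\ge\frac14\log r$. For $r=2,3$, it is at least $1/8$ by Pinsker's inequality. The balls centered in $\mathcal U$ cover $[r]^q$, so
$$\log|\mathcal U|\ge\frac{q\log r}{12}.$$
Draw $u$ uniformly from $\mathcal U$ and $A$ from $\Pi$. By (B.6) and Fano's inequality, every estimator of $u$ errs with probability at least $\frac34-\frac{\log2}{\log|\mathcal U|}\ge\frac12$.

Let $y$ be $q^{-1/2}$ times the indicator of the right coordinates, and let $z_u=q^{-1/2}\sum_ie_{(i,u_i)}$. Then
$$(I-\Theta_{u,A})y=\lambda z_u\quad\text{for every }A,$$
and $\|z_u-z_{u'}\|_2\ge1/\sqrt2$ for distinct $u,u'\in\mathcal U$. Whenever $\|\Theta'-\Theta_{u,A}\|<\lambda/3$, the point $\lambda z_v$, $v\in\mathcal U$, nearest to $(I-\Theta')y$ identifies $u$.

Thus $\|\Theta'-\Theta_{u,A}\|\ge\lambda/3$ with probability at least $1/2$ under the prior, and hence for some $(u,A)$. By (B.2), the proof is complete. ∎

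It remains to prove the lemma used in Step 5.

**Lemma B.1 (Determinant moment).** Let $A$ be a nonnegative $q\times q$ matrix with row sums $k$ and entries at most $4$. Let $A'$ be a sum of $k$ independent uniform permutation matrices. If $0<\tau k^2\le1/16$ and $m\ge0$, then
$$\mathbb E\det(I-\tau AA'^\top)^{-m}\le\exp\big\{k^2(1+\log q)e^{16m\tau}\big\}.$$

*Proof.* Reveal the permutations one at a time, and each of them row by row. Let $V$ be the sum of the entries revealed so far. Its column sums are at most $k$, so $W=(I-\tau AV^\top)^{-1}$ is entrywise nonnegative with row sums at most $(1-\tau k^2)^{-1}\le2$.

Revealing row $i$ adds $e_ie_j^\top$ to $V$, where $j$ is uniform among $q-i+1$ unused columns. By the matrix determinant lemma, this multiplies $\det(I-\tau AV^\top)$ by $1-g_j$, where $g_j=\tau(WA)_{ij}$. We have
$$0\le g_j\le8\tau\le\tfrac12,\qquad \sum_{j=1}^qg_j\le2\tau k .$$
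By convexity,
$$(1-g_j)^{-m}\le e^{2mg_j}\le1+\frac{g_j}{8\tau}e^{16m\tau}.$$
The conditional expectation of this factor is at most $1+ke^{16m\tau}/(q-i+1)$. Multiply these deterministic bounds over the $q$ rows and $k$ permutations, and use $\sum_{i\le q}1/i\le1+\log q$. ∎

### B.3 Proof of Theorem 3.2

Put $\Delta=\tilde\Theta-\Theta^*$ and $D'=D(\log p)$. As in Appendix B.1, Proposition 3.1 gives
$$\|\Delta_a\|_2\le C(d\log p/n)^\gamma,\qquad \|\Delta_a\|_1\le C(d^\kappa\log p/n)^\gamma\le C .$$
Expanding the definition of $\check\Theta$,
$$\check\Theta-\Theta^*=-\Delta^\dagger f^*\Delta-\tilde\Theta^\dagger B_{D'}\tilde\Theta-\tilde\Theta^\dagger N_{D'}\tilde\Theta .$$
The $(a,b)$ entries of the three terms are bounded as follows.

- The first is at most $C(d\log p/n)^{2\gamma}\le C\delta_n$, because $n\ge d^2\log p$.
- The second is at most $C(D')^{-\beta}\le C\delta_n$.
- The third is at most $C_0\sigma_{D'}(1+\|\Delta_a\|_1)(1+\|\Delta_b\|_1)\le C\delta_n$, by Lemma C.1(i).

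This proves (a), and (b) follows by the triangle inequality.

For (c), take $D=D(\bar d\log p)$. Since $\gamma<1/2$ and $1\le\bar d\le d$, (2.1) gives
$$\sqrt d\,\sigma_D\le\sqrt{d/\bar d}\,(\bar d\log p/n)^\gamma\le\sqrt d\,\delta_n\le C_1^{-\gamma},\qquad D^{-\beta}\le2^\beta C_1^{-\gamma}.$$
So (3.1) holds. Sum the squared column bounds of Proposition 3.1, using $\sum_ad_a=p\bar d$, and apply (2.1). A union bound gives the stated probability. ∎

### B.4 Proof of Theorem 3.3

Take $\eta$ as in Appendix B.2, and put $\rho=\epsilon\min\{1/d,\delta_n\}$ with $\epsilon\le\min\{\eta,1/16\}$ small. Let $\Theta_0$ have unit diagonal, entries $-\rho$ between distinct elements of $[d]$, and zeros elsewhere.

For a pair $e=\{a,b\}\subseteq[d]$, let $\Theta_e$ be $\Theta_0$ with that edge deleted. Then $R_e=\Theta_e^{-1}-\Theta_0^{-1}$ satisfies $\|R_e\|_F\le2\rho$. By Lemma C.2, the spectral densities
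$$f_0\equiv\Theta_0^{-1},\qquad f_e(\omega)=\Theta_0^{-1}+K_\rho(\omega)R_e$$
define members of $\mathcal F^\circ(d)$, with precision matrices $\Theta_0$ and $\Theta_e$ at $\omega_0$.

Let $\mathbb P_0,\mathbb P_e$ be the laws of the scaled observations, with covariances $\Sigma_0$ and $\Sigma_e=\Sigma_0+T_\rho\otimes R_e$. The matrix $H=\Sigma_e^{-1/2}(\Sigma_0-\Sigma_e)\Sigma_e^{-1/2}$ satisfies $\|H\|\le1/2$ and
$$\|H\|_F^2\le Cn\rho^{1/\gamma}\le C\epsilon^{1/\gamma}\log p\le\log p .$$
Lemma C.4(ii) gives
$$1+\chi^2(\mathbb P_0\|\mathbb P_e)=\det(I-H^2)^{-1/2}\le e^{\|H\|_F^2}\le p .$$
Under $\mathbb P_e$, the estimator includes $e$ with probability at most $p^{-6}$. By Cauchy–Schwarz, it does so under $\mathbb P_0$ with probability at most $p^{-5/2}$. Hence, with $\mathbb P_0$-probability at least $1/2$, the leading $d\times d$ block of $\Theta'$ is diagonal.

On this event, test $\Theta'-\Theta_0$ against the normalized indicators of two disjoint subsets of $[d]$ of size $\lfloor d/2\rfloor$. This gives $\|\Theta'-\Theta_0\|\ge\rho\lfloor d/2\rfloor\ge\rho d/3$. ∎

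## Appendix C. Auxiliary results

**Lemma C.1 (Bias and deviation).** Under Assumption 3.1, $\|B_D\|\le LD^{-\beta}$. There is $C_0\ge1$ such that each of the following holds with probability at least $1-p^{-\nu-2}$.

(i) If $\sigma_D\le1$, the entries of $N_D$, $N_D\Theta^*$ and $\Theta^*N_D\Theta^*$ are at most $C_0\sigma_D$ in modulus.

(ii) If $d\sigma_D^2\le1$, then $|z^\dagger N_Dz|\le C_0\sqrt d\,\sigma_D\big(\|z\|_2+\|z\|_1/\sqrt d\big)^2$ for all $z\in\mathbb C^p$.

(iii) If $pD\le n$, then $\|N_D\|\le C_0\sqrt{pD/n}$.

*Proof.* The bias bound follows from $\mathbb E\hat f_D=\frac1{2\pi}\sum_{|t|\le D}\Gamma(t)e^{-\mathrm it\omega_0}$.

The stacked data vector $x$ has covariance at most $2\pi MI$. For unit vectors $u,v\in\mathbb C^p$,
$$u^\dagger\hat f_Dv=\frac1{2\pi}x^\top(W\otimes\bar uv^\top)x,\qquad W_{tt'}=\frac{e^{-\mathrm i(t-t')\omega_0}}{n-|t-t'|}\mathbf 1\{|t-t'|\le D\},$$
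with $\|W\|\le6D/n$ and $\|W\|_F^2\le12D/n$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that for $x\sim\mathcal N(0,\Sigma)$ and real $H$, the form $x^\top Hx$ deviates from its mean by more than $C\|\Sigma\|(\|H\|_F\sqrt h+\|H\|h)$ with probability at most $2e^{-h}$. Applied to real and imaginary parts, it gives
$$\mathbb P\Big(|u^\dagger N_Dv|>C\big(\sqrt{Dh/n}+Dh/n\big)\Big)\le4e^{-h}.$$

For (i), take $h=C\log p$ and a union bound, using $\|\theta_a^*\|_2\le M$.

For (iii), take $h=Cp$. The unit sphere of $\mathbb C^p$ has a $1/4$-net of size at most $9^{2p}$, and $\|N_D\|$ is at most twice the maximum over pairs of net points.

For (ii), apply the same argument to all $d\times d$ submatrices. There are at most $p^{2d}9^{4d}$ pairs of net points, so $h=Cd\log p$ gives $|u^\dagger N_Dv|\le C_0\sqrt d\,\sigma_D$ for all $d$-sparse unit vectors $u,v$. Split $z$ into blocks $z_1,z_2,\dots$ of $d$ coordinates in order of decreasing modulus. Then $\sum_j\|z_j\|_2\le\|z\|_2+\|z\|_1/\sqrt d$, which proves (ii). ∎

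**Lemma C.2 (Localized kernels).** For $0<x\le\eta$, there is a finitely supported, real, even sequence $w_x$ such that
$$K_x(\omega)=\sum_tw_x(t)e^{-\mathrm it\omega},\qquad T_x=\big(w_x(t-t')\big)_{t,t'\in[n]}$$
satisfy
$$K_x(\omega_0)=1,\quad \sup_\omega|K_x(\omega)|\le4,\quad \|T_x\|\le4,\quad \sum_t|t|^\beta|w_x(t)|\le\frac{4\eta}x,\quad \|T_x\|_F^2\le10n\Big(\frac x\eta\Big)^{1/\beta}.$$

*Proof.* Let $\ell=\lfloor(\eta/x)^{1/\beta}\rfloor$ and
$$w_x(t)=Z^{-1}\cos(t\omega_0)\mathbf 1\{|t|\le\ell\},\qquad Z=\sum_{|t|\le\ell}\cos^2(t\omega_0).$$
Then $K_x(\omega_0)=1$. Since $\cos^2y+\cos^22y\ge7/16$ for all $y$,
$$Z\ge1+\tfrac7{16}\lfloor\ell/2\rfloor\ge(2\ell+1)/10 .$$
Hence $\sum_tw_x(t)^2=1/Z\le10(x/\eta)^{1/\beta}$, and $\sum_t|w_x(t)|\le\sqrt{10}$ by Cauchy–Schwarz. The remaining bounds follow. ∎

**Lemma C.3 (Random expanders).** Let $q\ge16$ and $1\le k\le\sqrt q$, and let $A$ be a sum of $k$ independent uniform $q\times q$ permutation matrices. For an absolute constant $C_*$, with probability at least $1/2$, both $\|A-(k/q)J\|\le C_*\sqrt k$ and $\|A\|_{\max}\le4$.

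*Proof.* Put $\tilde A=A-(k/q)J$. Theorem 2.6(a) of Cook, Goldstein and Johnson (2018), first shown by Dumitriu et al. (2013), gives an absolute constant $\alpha$ such that, for all $q\ge5$ and $k\ge1$,
$$\mathbb P\big(\|\tilde A+\tilde A^\top\|\ge\alpha\sqrt{2k}\big)\le q^{-1}+4e^{-q}.$$
Since $\|\tilde A+\tilde A^\top\|\le2k$, it follows that $\mathbb E\|\tilde A+\tilde A^\top\|\le C\sqrt k$.

Let $U$ be an independent uniform permutation matrix. If $H$ has zero row and column sums, then
$$\mathbb E(UHU)_{ij}=\frac{H_{ji}}q+\frac1{q(q-1)}\sum_{a\ne j,\,b\ne i}H_{ab}=\frac{H_{ji}}{q-1}.$$
Applying this with $U^\top$ in place of $U$ and $H=\tilde A^\top$ gives
$$\mathbb E_U\,U^\top\big(U\tilde A+(U\tilde A)^\top\big)=\frac q{q-1}\tilde A .$$
The matrix $U\tilde A$ has the same law as $\tilde A$, so Jensen's inequality yields $\mathbb E\|\tilde A\|\le\mathbb E\|\tilde A+\tilde A^\top\|$. By Markov's inequality, the first claimed bound fails with probability at most $1/4$ for a suitable $C_*$.

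Finally, $\mathbb P(\|A\|_{\max}\ge5)\le q^2(k/q)^5\le q^{-1/2}\le1/4$. ∎

**Lemma C.4 (Divergences).**

(i) If $\Sigma,\Sigma'$ have spectra in $[1/2,3/2]$, then $\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|_F^2$.

(ii) If $H,H'$ are real symmetric with norms at most $1/2$, and $\phi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$, then
$$\int\frac{\phi_{I+H}\,\phi_{I+H'}}{\phi_I}=\det(I-HH')^{-1/2}.$$

(iii) For mutually absolutely continuous laws $P,Q,R$,
$$\mathrm{KL}(P\|R)\le2\,\mathrm{KL}(P\|Q)+\log\big(1+\chi^2(Q\|R)\big).$$

*Proof.* In (i), the divergence equals $\frac12\sum_i\{\mu_i-\log(1+\mu_i)\}$, where the $\mu_i\ge-2/3$ are the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$. Each summand is at most $C\mu_i^2$.

In (ii), put $\Sigma=I+H$ and $\Sigma'=I+H'$. Gaussian integration gives $\det(\Sigma+\Sigma'-\Sigma\Sigma')^{-1/2}$, and $\Sigma+\Sigma'-\Sigma\Sigma'=I-HH'$.

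For (iii), write $\mathrm{KL}(P\|R)=\mathrm{KL}(P\|Q)+\mathbb E_Pg$ with $g=\log(dQ/dR)$. The Donsker–Varadhan inequality gives $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$, and $\mathbb E_Qe^g=1+\chi^2(Q\|R)$. ∎
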